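# Note on the rounding of moments in spatial M-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds in $L_p$ for kernel M-estimators on mixing random fields are often proved for even $p$ and extended by Hölder's inequality. We ask whether this rounding loses anything under Takahata's condition $\alpha(E,E')\le C(|E|+|E'|)^\beta\,\mathrm{dist}(E,E')^{-N\tau}$ on $\mathbb Z^N$. For averages of bounded centred fields we find the exact worst-case exponent of every moment of order $p\ge1$. It is the classical exponent when $p$ is even or $p\ge2\beta$, and the Hölder interpolate otherwise. The independent rate therefore holds when $\tau$ exceeds the median of $p/2$, $\beta$ and $\lceil p/2\rceil$, and can fail below it. We then find the exact threshold for the stochastic error of the kernel M-estimator, restricted to a compact interval. This second result assumes $p>2$, bounded joint design densities of all orders, and $h^d\asymp\hat{\mathbf n}^{-a}$ with $0<a\le1-1/\lceil p/2\rceil$. For large $\beta$ both thresholds are step functions of $p$.

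*Keywords:* Moment inequality, Spatial process, Robust estimation, Strong mixing, Limited independence.

*2020 MSC:* 60E15, 60G60, 62G08, 62G35.

## 1 Introduction

Since Tran (1990), kernel methods for lattice data have been studied under mixing coefficients that may grow with the sizes of the two index sets. The permitted growth is either $\min(|E|,|E'|)$, following Neaderhouser (1980), or $(|E|+|E'|)^\beta$, following Takahata (1983). Gheriballah and Rouane (2014) allow both in their study of the $L_p$ error of a robust regression estimator. They treat $p=2r$ with the moment inequality of Gao et al. (2008) and reach the other values of $p$ by Hölder's inequality. Their hypotheses for $p=4.01$ are thus those for $p=6$.

One would expect this to be a defect of the proof. Write the mixing rate as $\mathrm{dist}^{-N\tau}$. For bounded strongly mixing sequences, $\tau>p/2$ gives the independent order of the $p$-th moment for every real $p>2$ (Yokoyama (1980)). The same holds for fields when one site can be decoupled from an infinite set (Dedecker (2001); see also Blanchard et al. (2023)). This covers Neaderhouser's condition but not Takahata's. The inequalities we know that do apply under Takahata's condition use the next even integer (Doukhan (1994), Fazekas et al. (2000), Gao et al. (2008)).

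We determine exactly when the rounding can be removed. For averages of bounded fields, we prove that $\tau>p/2$ suffices for every real $p\ge2\beta$. For $p\le2\lfloor\beta\rfloor$, on the other hand, the rounding is necessary, and the threshold is $\lceil p/2\rceil$. In between, the threshold is $\beta$. Under the assumptions of Section 3, the same jumps occur for the M-estimator. To our knowledge neither the inequality nor the staircase has been obtained before.

The upper bound combines a splitting in the spirit of Hoffmann-Jørgensen's inequality with random sampling as in Maurey's empirical method (Pisier (1981)). A large block sum can be detected from a few of its terms, so the mixing condition is needed only for small sets. The lower bounds use signs with limited independence. It is known that such signs can have large high moments (Peled et al. (2011), Pass and Spektor (2018)), and Bradley (2011) used them to build mixing fields. What we need in addition is a quantitative bound on all their marginals.

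Section 2 describes the model and Section 3 lists the assumptions. The results are in Section 4, and the two lemmas behind them are proved in the Appendix.

## 2 The model

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field with values in $\mathbb R^d\times\mathbb R$. It is observed on $I_{\mathbf n}=\prod_{l\le N}\{1,\dots,n_l\}$, where the ratios $n_l/n_{l'}$ are bounded by a fixed constant. Put $\hat{\mathbf n}=|I_{\mathbf n}|$. Distances are taken in the supremum norm, and $c,C$ denote positive constants that do not depend on $\mathbf n$.

Let $\alpha(E,E')$ be the strong mixing coefficient between the $\sigma$-fields generated by the field on $E$ and on $E'$. We fix $\beta\ge1$, $\tau>0$ and $C_0>0$, and assume that for all finite disjoint sets

$$\alpha(E,E')\le C_0\,(|E|+|E'|)^{\beta}\,\mathrm{dist}(E,E')^{-N\tau}.\tag{2.1}$$

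These are conditions (2.3) and (2.4) of Gheriballah and Rouane (2014), with mixing exponent $N\tau$. Their alternative condition (2.2) implies the case $\beta=1$.

Fix $x\in\mathbb R^d$, let $f$ be the density of $X$, and set $K_{\mathbf i}=K(h^{-1}(x-X_{\mathbf i}))$. For a score function $\psi_x$, define

$$g(u,t)=f(u)\,\mathbb E[\psi_x(Y,t)\mid X=u],\qquad \hat g(x,t)=\frac1{\hat{\mathbf n}h^d}\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}\,\psi_x(Y_{\mathbf i},t).$$

The target $\theta_x$ is the zero of $g(x,\cdot)$. We assume that it is interior to a given compact interval $\Theta$, and we put

$$\hat\theta_x=\sup\{t\in\Theta:\hat g(x,t)>0\},\qquad \sup\emptyset=\min\Theta .$$

When $\hat g(x,\cdot)$ has a unique zero, $\hat\theta_x$ is its projection on $\Theta$. Some such restriction is needed. For independent data, with positive probability only one $K_{\mathbf i}$ is nonzero, and the unrestricted location estimator is then the corresponding $Y_{\mathbf i}$, which may have no moments.

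## 3 Assumptions

The following hypotheses are used only in Section 4.2.

**(H1)** The function $g(\cdot,\theta_x)$ is twice continuously differentiable near $x$. The derivative $\Gamma=\partial g/\partial t$ is continuous at $(x,\theta_x)$, and $\Gamma(x,\theta_x)<0$.

**(H2)** The function $\psi_x$ is bounded. It is nonincreasing and continuously differentiable in $t$, with bounded derivative.

**(H3)** For every $q\ge1$, the vectors $(X_{\mathbf i_1},\dots,X_{\mathbf i_q})$ at distinct sites have densities bounded by a constant depending only on $q$.

**(H4)** The kernel $K$ is a bounded symmetric density with compact support.

**(H5)** The bandwidth satisfies $h^d\asymp\hat{\mathbf n}^{-a}$ for some $a\in(0,1)$.

Hypothesis (H3) is stronger than the condition on pairs in Gheriballah and Rouane (2014). Our counterexamples have independent covariates, so they satisfy both.

## 4 Main results

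Both results are governed by the set

$$\mathcal A_\beta=\{0,1,2,\dots\}\cup[\beta,\infty).$$

Its *gaps* are the intervals $(k,b)$ with $k<\beta$ a nonnegative integer and $b=\min(k+1,\beta)$. For $s>0$ let

$$\lceil s\rceil_\beta=\min\{s'\in\mathcal A_\beta:s'\ge s\}=\operatorname{median}\{s,\beta,\lceil s\rceil\}.$$

### 4.1 Moments of spatial averages

Let $e(s)$ be the continuous function that equals $\min(s,\tau)$ on $\mathcal A_\beta$ and is affine on each gap. Explicitly,

$$e(s)=\begin{cases}k+\dfrac{(s-k)(\tau-k)}{b-k}&\text{if $s$ and $\tau$ lie in the same gap }(k,b),\\[2mm] \min(s,\tau)&\text{otherwise.}\end{cases}$$

Let $R_{\mathbf n}(p)$ be the supremum of $\mathbb E\big|\hat{\mathbf n}^{-1}\sum_{I_{\mathbf n}}\xi_{\mathbf i}\big|^p$ over all strictly stationary centred fields with $|\xi_{\mathbf i}|\le1$ that satisfy (2.1).

**Theorem 4.1.** *For every $p\ge1$ and $\eta>0$,*

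$$c\,\hat{\mathbf n}^{-e(p/2)}\le R_{\mathbf n}(p)\le C\,\hat{\mathbf n}^{-e(p/2)+\eta}.$$

*If $\tau>\lceil p/2\rceil_\beta$, then $R_{\mathbf n}(p)\le C\hat{\mathbf n}^{-p/2}$. If $\tau<\lceil p/2\rceil_\beta$, then $e(p/2)<p/2$.*

For instance, take $p=3$ and $\tau=1.6$. The third absolute moment has the independent order $\hat{\mathbf n}^{-1.5}$ if $\beta\le1.5$. If $\beta\ge2$, its worst-case order is $\hat{\mathbf n}^{-1.3+o(1)}$.

The proof rests on two lemmas. They include a sparsity parameter $\delta$, which equals $1$ here and will be of order $h^d$ in Section 4.2.

**Lemma 4.1.** *Let $(\xi_{\mathbf i})$ be a centred field with $|\xi_{\mathbf i}|\le1$ that satisfies (2.1). Let $\hat{\mathbf n}^{-1}\le\delta\le1$ and $m=\hat{\mathbf n}\delta$. Suppose that, for every $q\ge1$,*

$$\mathbb E\Big(\sum_{\mathbf i\in U}|\xi_{\mathbf i}|\Big)^q\le A_q\qquad\text{whenever }|U|\le2^N/\delta.\tag{4.1}$$

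*Assume that $\tau>1$, and that either $\delta=1$ or $\tau\ge\min(\beta,2)$. Then, for $p>2$ and $\eta>0$,*

$$\mathbb E\Big|\sum_{I_{\mathbf n}}\xi_{\mathbf i}\Big|^p\le C\Big\{m^{p/2}+\hat{\mathbf n}^{\eta}\,\delta^{\tau-\gamma}\big(m+m^{p/2+b-\tau}\big)\Big\}\tag{4.2}$$

*with $(b,\gamma)=(\max(p/2,\beta),\beta)$. If $p$ is an even integer, (4.2) also holds with $(b,\gamma)=(p/2,\min(\beta,p))$. The constant does not depend on $\delta$, and it depends on the field only through $C_0$ and $(A_q)$.*

Write $P_\mu$ for the law of independent signs with mean $\mu$.

**Lemma 4.2.** *Let $\mathbf X=(X_{\mathbf i})$ be i.i.d., and let $A$ be a Borel set. Put $\delta=\mathbb P(X_{\mathbf 0}\in A)$, $m=\hat{\mathbf n}\delta$ and $\ell=2\max_l n_l$, and suppose that $m\ge16$. Let $k\ge0$ be an integer, and let*

$$k\le b\le k+1,\qquad b\le\gamma\le\min(\beta,2k+2),\qquad m^{-1/2}\le\mu\le1,\qquad 0<\epsilon\le c_1(m\mu^2)^{-k},$$

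*where $c_1$ is a small enough constant. There is a field of signs $(\sigma_{\mathbf i})$ with the following properties.*

*(a) The sign $\sigma_{\mathbf i}$ is a shift-equivariant function of the values of $\mathbf X$ and of an auxiliary i.i.d. field within distance $2\ell$ of $\mathbf i$. Given $\mathbf X$, each sign is fair.*

*(b) For every finite set $G$,*

$$\mathbb E\,\big\|\mathcal L(\sigma_G\mid\mathbf X)-P_0\big\|_{TV}\le C\epsilon\mu^{2b}\delta^\gamma|G|^\beta .$$

*(c) On an event $\Omega_0\in\sigma(\mathbf X)$ of probability at least $1/2$, the set $F_0=\{\mathbf i\in I_{\mathbf n}:X_{\mathbf i}\in A\}$ has at least $m/2$ points, and $\mathcal L(\sigma_{F_0}\mid\mathbf X)\ge c\,\epsilon P_\mu$.*

*The constants do not depend on $A$, $\mu$ or $\epsilon$.*

This field satisfies (2.1) as soon as

$$\epsilon\mu^{2b}\delta^\gamma\le c_2\,\hat{\mathbf n}^{-\tau}\tag{4.3}$$

with $c_2$ small enough. Indeed, by (a), $\alpha(E,E')=0$ at distances above $4\ell$. At smaller distances, $\alpha(E,E')$ is at most three times the bound in (b) for $G=E\cup E'$, and $\ell^N\asymp\hat{\mathbf n}$.

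**Proof of Theorem 4.1.** Put $s=p/2$.

*Upper bound.* Summing covariances gives $R_{\mathbf n}(2)\le C\hat{\mathbf n}^{-1}$ if $\tau>1$, and $R_{\mathbf n}(2)\le C\hat{\mathbf n}^{-\tau+\eta}$ if $\tau\le1$. In the second case the same bound holds for all $s\ge1$, because the average is bounded by $1$.

If $\tau>1$, $s>1$ and $s\in\mathcal A_\beta$, then Lemma 4.1 applies with $\delta=1$ and $b=s$. For small $\eta$ it gives

$$R_{\mathbf n}(2s)\le C\big(\hat{\mathbf n}^{-s}+\hat{\mathbf n}^{-\tau+\eta}\big).$$

The upper bound thus holds on $\mathcal A_\beta$, the point $s=0$ being trivial. Hölder's inequality extends it to the gaps. The same estimates at the point $\lceil s\rceil_\beta$ give the second assertion. The third follows from the formula for $e$.

*Lower bound.* Independent signs give $R_{\mathbf n}(p)\ge c\hat{\mathbf n}^{-s}$. Now take $\xi=\sigma$ from Lemma 4.2, with $\delta=1$. By (c) and Jensen's inequality, $R_{\mathbf n}(p)\ge c\epsilon\mu^{2s}$ whenever (4.3) holds.

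The choice $k=0$, $b=\gamma=\mu=1$, $\epsilon=c\hat{\mathbf n}^{-\tau}$ gives $R_{\mathbf n}(p)\ge c\hat{\mathbf n}^{-\tau}$. If $s$ and $\tau$ lie in the same gap $(k,b)$, choose instead

$$\gamma=b,\qquad \mu^2=\hat{\mathbf n}^{-(\tau-k)/(b-k)},\qquad \epsilon=c(\hat{\mathbf n}\mu^2)^{-k}.$$

Then $\epsilon\mu^{2b}=c\hat{\mathbf n}^{-\tau}$ and $\epsilon\mu^{2s}=c\hat{\mathbf n}^{-e(s)}$. $\square$

### 4.2 The M-estimator in $L_p$ norm

Let $B_{\mathbf n}=\mathbb E\hat g(x,\theta_x)$. By (H1), (H4) and Taylor's formula, $B_{\mathbf n}=O(h^2)$. For $p>2$ put $j=\lceil p/2\rceil$ and

$$\tau^*=(1-a)\,\lceil p/2\rceil_\beta+a\min(\beta,2j).$$

**Theorem 4.2.** *Let $p>2$, and assume (H4) and (H5).*

*(i) Assume (2.1), (H1)–(H3) and $\tau>\tau^*$. Assume also that at least one of the following holds: $a\le1-1/j$, or $\beta\le j$, or $\tau\ge\min(\beta,2j)$. Then*

$$\|\hat\theta_x-\theta_x\|_p=O(|B_{\mathbf n}|)+O\big((\hat{\mathbf n}h^d)^{-1/2}\big).\tag{4.4}$$

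*(ii) Assume $\tau<\tau^*$. Let $\psi_x(y,t)=\psi(y-t)$, where $\psi$ is odd and bounded, with a continuous, positive and bounded derivative. Let $0$ be interior to $\Theta$. There is one stationary field that satisfies (2.1) and (H1)–(H3), has i.i.d. covariates and bounded responses, has $\theta_x=0$ and $B_{\mathbf n}=0$, and for which*

$$\limsup_{\hat{\mathbf n}\to\infty}\ (\hat{\mathbf n}h^d)^{1/2}\,\|\hat\theta_x-\theta_x\|_p=\infty .$$

Consider the usual bandwidth $h\asymp\hat{\mathbf n}^{-1/(d+4)}$. The condition $a\le1-1/j$ then reads $d\le4(j-1)$, which holds for all $p>2$ when $d\le4$. Under this condition, the threshold for the rate $\hat{\mathbf n}^{-2/(d+4)}$ is

$$\tau^*=\frac{2p+d\beta}{d+4}\quad\text{if }\beta\le p/2,\qquad\qquad \tau^*=\frac{2d+4}{d+4}\,\lceil p/2\rceil\quad\text{if }\beta\ge2\lceil p/2\rceil .$$

For $d=1$ and $\beta\ge6$, it jumps from $12/5$ to $18/5$ as $p$ passes $4$.

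Since $\tau^*$ is affine in $a$, the theorem has the following consequence.

**Corollary 4.1.** *Let $p>2$ and assume (2.1) and (H1)–(H4). If $\tau>\operatorname{median}\{p/2,\beta,2\lceil p/2\rceil\}$, then (4.4) holds for every $a\in(0,1)$. If $\tau$ is below this median, then (4.4) fails for some $a$ and some field and score satisfying these hypotheses.*

For polynomial rates, the mixing hypothesis of Gheriballah and Rouane (2014) with $r=\lceil p/2\rceil$ amounts to $\tau>2\lceil p/2\rceil$. In our setting this is the right condition for all bandwidths at once exactly when $\beta\ge2\lceil p/2\rceil$.

We do not decide the boundary case $\tau=\tau^*$. Nor do we decide the range $\tau^*<\tau<\min(\beta,2j)$ when both $\beta>j$ and $a>1-1/j$.

**Proof of Theorem 4.2 (i).** Put $\delta=h^d$ and $m=\hat{\mathbf n}\delta$. We first show that

$$\Big\|\sum_{I_{\mathbf n}}\big(K_{\mathbf i}\phi(Y_{\mathbf i})-\mathbb E[K_{\mathbf i}\phi(Y_{\mathbf i})]\big)\Big\|_p\le C\|\phi\|_\infty\sqrt m\tag{4.5}$$

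for every bounded measurable $\phi$. By (H3) and (H4), the number of $\mathbf i\in U$ with $K_{\mathbf i}\ne0$ has $q$-th factorial moment at most $C(|U|\delta)^q$. After division by $C\|\phi\|_\infty$, the summands therefore satisfy (4.1).

Suppose $\beta\le j$. Then $\lceil p/2\rceil_\beta=\max(p/2,\beta)$ and $\tau>\tau^*\ge\beta$. Apply the first form of (4.2). Divided by $m^{p/2}$, its two remainder terms are

$$O(\hat{\mathbf n}^\eta m^{1-p/2})\qquad\text{and}\qquad O(\hat{\mathbf n}^{\eta+\tau^*-\tau}).$$

Both are bounded for small $\eta$.

Suppose $\beta>j$. Then $\lceil p/2\rceil_\beta=j$ and $\tau>j\ge2$. Apply the second form of (4.2) with exponent $2j$ and $\gamma=\min(\beta,2j)$. Divided by $m^j$, the remainder terms are $O(\hat{\mathbf n}^{\eta+\kappa})$ and $O(\hat{\mathbf n}^{\eta+\tau^*-\tau})$, where

$$\kappa=a(\gamma-\tau)-(1-a)(j-1).$$

It suffices to check that $\kappa<0$. This is clear if $\tau\ge\gamma$. If $\tau\le2j-1$, then $\kappa\le\tau^*-\tau<0$. In the remaining case we have $\gamma-\tau<1$ and $a\le1-1/j$, so $\kappa<a-(1-a)(j-1)\le0$. This proves (4.5).

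Now let $T=m\,\hat g(x,\theta_x)$ and $V(u)=T-m\,\hat g(x,\theta_x+u)$, for $0<u\le|\Theta|$. We have $\Gamma\le0$ everywhere, and $\Gamma\le-c$ near $(x,\theta_x)$. Hence, for large $\hat{\mathbf n}$,

$$\mathbb EV(u)=-m\int K(v)\int_0^u\Gamma(x-hv,\theta_x+r)\,dr\,dv\ge c\,mu.$$

By (H2) and (4.5), $\|V(u)-\mathbb EV(u)\|_p\le Cu\sqrt m$. The event $\hat\theta_x>\theta_x+u$ forces $T>V(u)$, so Markov's inequality gives

$$\mathbb P(\hat\theta_x-\theta_x>u)\le\mathbb P(|T|>cmu/2)+Cm^{-p/2}.$$

The lower tail is treated in the same way. Integrating against $pu^{p-1}du$ on $(0,|\Theta|]$ yields

$$\|\hat\theta_x-\theta_x\|_p\le C\|T\|_p/m+Cm^{-1/2}.$$

Finally, $\|T\|_p\le m|B_{\mathbf n}|+C\sqrt m$ by (4.5). $\square$

**Proof of Theorem 4.2 (ii).** Let the $X_{\mathbf i}$ be i.i.d. and uniform on a cube centred at $x$. Choose a compact set $A$ of positive measure, with $0\notin A$, on which $K\ge c$. Choose sample sizes $\mathbf n_\nu$, with bandwidths $h_\nu$, that grow so fast that $\ell_{\nu+1}\ge2\ell_\nu$ and the sets $A_\nu=x-h_\nu A$ are disjoint.

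*The stages.* At stage $\nu$ apply Lemma 4.2 to $\mathbf n_\nu$ and $A_\nu$, so that $\delta\asymp\hat{\mathbf n}^{-a}$ and $m\asymp\hat{\mathbf n}^{1-a}$. We omit the index $\nu$ on the parameters. With $s=p/2$ and a small $\eta>0$, choose them as follows.

- If $\beta\ge s$, take $k=j-1$, $b=\min(\beta,j)$, $\gamma=\min(\beta,2j)$, $\mu^2=\hat{\mathbf n}^\eta/m$ and $\epsilon=c\hat{\mathbf n}^{-k\eta}$.
- If $\beta<s$, take $k=\lfloor\beta\rfloor$, $b=\gamma=\beta$, $\mu=1$ and $\epsilon=c\hat{\mathbf n}^\eta m^{-s}$.

In both cases $k<s$. The hypotheses of the lemma hold for small $\eta$ and large $\hat{\mathbf n}_1$, and $\epsilon\mu^{2b}\delta^\gamma=O(\hat{\mathbf n}^{\eta-\tau^*})$. Thus (4.3) holds if $\eta<\tau^*-\tau$, and

$$\epsilon\mu^p\,m^{p/2}\to\infty\qquad(\nu\to\infty).\tag{4.6}$$

*The field.* Use independent auxiliary fields at the different stages. Let $\sigma_{\mathbf i}$ be the sign of stage $\nu$ if $X_{\mathbf i}\in A_\nu$, and an independent fair sign if $X_{\mathbf i}$ lies in no $A_\nu$. Put $Y_{\mathbf i}=\sigma_{\mathbf i}W_{\mathbf i}$, where the $W_{\mathbf i}$ are i.i.d., uniform on $(0,1)$ and independent of everything else. The field is stationary. Each $Y_{\mathbf i}$ is uniform on $(-1,1)$ and independent of $X_{\mathbf i}$. Hence (H1)–(H3) hold and $\theta_x=B_{\mathbf n}=0$.

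Let $\mathrm{dist}(E,E')=r$ and $G=E\cup E'$. Replace the signs of every stage with $4\ell_\nu\ge r$ by independent fair signs. The stages are independent given $\mathbf X$. By (b) and (4.3), the law of the field on $G$ therefore changes in total variation by at most

$$Cc_2|G|^\beta\sum_{4\ell_\nu\ge r}\ell_\nu^{-N\tau}\le Cc_2|G|^\beta r^{-N\tau}.$$

By (a), the restrictions of the modified field to $E$ and $E'$ are independent. This proves (2.1) for small $c_2$.

*The risk at $\mathbf n_\nu$.* Let $T=\sum_{I_{\mathbf n}}K_{\mathbf i}\sigma_{\mathbf i}\psi(W_{\mathbf i})$. By Markov's inequality, the event $\Omega_1=\Omega_0\cap\{\sum_{I_{\mathbf n}}K_{\mathbf i}\le Cm\}$ has probability at least $1/4$ for large $C$.

On $\Omega_1$ we have $|\hat\theta_x|\ge c|T|/m$. Indeed, if $\hat\theta_x$ is interior to $\Theta$, it is a zero of $\hat g(x,\cdot)$, and so $|T|\le\|\psi'\|_\infty|\hat\theta_x|\sum K_{\mathbf i}$. Otherwise $|\hat\theta_x|\ge c$, while $|T|\le Cm$.

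Given $\mathbf X$, the terms of $T$ outside $F_0$ are centred and independent of those in $F_0$. Under $P_\mu$, the terms in $F_0$ have total mean at least $c\mu m$. Jensen's inequality and (c) give

$$\mathbb E[|T|^p\mid\mathbf X]\ge c\epsilon(\mu m)^p\qquad\text{on }\Omega_1 .$$

Hence $\mathbb E|\hat\theta_x|^p\ge c\epsilon\mu^p$, and (4.6) completes the proof. $\square$

## 5 Appendix

We use Davydov's inequality (see Doukhan (1994)): for $2<q\le\infty$,

$$|\mathrm{Cov}(U,U')|\le C\,\alpha(\sigma(U),\sigma(U'))^{1-2/q}\,\|U\|_q\|U'\|_q .$$

**Proof of Lemma 4.1.** We may assume that $\eta<p/2-1$. Set $\xi_{\mathbf i}=0$ outside $I_{\mathbf n}$. Put $\Lambda=1+2^p3^{Np}$, and fix an integer $L\ge3$ with $L^{N\eta}\ge\Lambda$.

Partition $\mathbb Z^N$ into *cells* of side $\ell_0=\lceil\delta^{-1/N}\rceil$, and into nested *$r$-blocks* of side $L^r\ell_0$. Anchor all the partitions at $(1,\dots,1)$. An $r$-block has $w_r=L^{Nr}$ cells. Let $R$ be the least integer for which an $R$-block contains $I_{\mathbf n}$. Then $w_R\le Cm$, and we consider only $r\le R$.

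Write $S_J$ for the sum of the field over $J$. By (4.1), the cell sums have uniformly bounded moments of every order. Let $E$ and $E'$ be unions of at most $M$ cells, lying in two non-adjacent $r$-blocks. Then (2.1) gives

$$\alpha(E,E')\le CM^\beta\delta^{\tau-\beta}w_r^{-\tau}.\tag{5.1}$$

*Step 1: the variance.* Consider two cells whose indices are at distance $\rho\ge2$. Davydov's inequality bounds the covariance of their sums by $C(\delta^{\tau-\beta}\rho^{-N\tau})^{1-2/q}$ for any $q>2$. Expanding over sites bounds it by $C\delta^{\tau-2}\rho^{-N\tau}$. Under our hypotheses, one of these bounds is summable over the cells, uniformly in $\delta$. Hence

$$\mathbb ES_J^2\le Cw_r\qquad\text{for every $r$-block }J.\tag{5.2}$$

*Step 2: a recursion.* Define

$$F_r=\sup_J\mathbb E|S_J|^p,\qquad D_r=\sup_{J,J'}\mathbb E\min(|S_J|,|S_{J'}|)^p,$$

where $J$ and $J'$ range over distinct non-adjacent $r$-blocks in the second supremum.

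Among the $L^N$ sub-blocks of an $(r+1)$-block, select one with the largest absolute sum. At most $3^N$ sub-blocks are equal or adjacent to it. Each of the others has the smaller absolute sum in a non-adjacent pair. Therefore

$$F_{r+1}\le2^p3^{Np}L^NF_r+2^pL^{N(p+2)}D_r.\tag{5.3}$$

In Steps 3 and 4 we prove, with $w=w_r$, that

$$D_r\le C\big(w^{p/2}+wF_r^{1-2/p}+\Delta_r\big),\qquad \Delta_r=\hat{\mathbf n}^\eta\delta^{\tau-\gamma}w^{p/2+b-\tau}.\tag{5.4}$$

Write $S=S_J$ and $S'=S_{J'}$.

*Step 3: even $p$, with $(b,\gamma)=(p/2,\min(\beta,p))$.* By (5.2),

$$\mathbb E\min(|S|,|S'|)^p\le\mathbb E[S^2S'^{\,p-2}]\le CwF_r^{1-2/p}+|\mathrm{Cov}(S^2,S'^{\,p-2})|.$$

Expanding the covariance over sites gives at most $C(w/\delta)^p$ terms, each at most $C(w/\delta)^{-\tau}$. Their total is at most $C\delta^{\tau-p}w^{p-\tau}$.

Expanding over cells instead gives $w^p$ terms. By (5.1) and Davydov's inequality, each is at most $C(\delta^{\tau-\beta}w^{-\tau})^{1-2/q}$. Since $w/\delta\le C\hat{\mathbf n}$, for large $q$ their total is at most $C\hat{\mathbf n}^\eta\delta^{\tau-\beta}w^{p-\tau}$. The smaller of the two estimates gives (5.4).

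*Step 4: real $p>2$, with $(b,\gamma)=(\max(p/2,\beta),\beta)$.* Put $\lambda=\hat{\mathbf n}^{\eta'}$, where $\eta'>0$ is small. We bound

$$\mathbb E\min(|S|,|S'|)^p=\int_0^\infty py^{p-1}\,\mathbb P(|S|>y,\ |S'|>y)\,dy.$$

The range $y\le\sqrt w$ contributes at most $w^{p/2}$. Since $\|S\|_q\le Cw$, the range $y\ge w\sqrt\lambda$ contributes at most $Cw^p\lambda^{(p-q)/2}$, which is bounded for large $q$.

For $\sqrt w<y<w\sqrt\lambda$, put $M=\lceil\lambda w^2/y^2\rceil\le2\lambda w^2/y^2$. Draw $M$ cells of $J$ uniformly with replacement, independently of the field. Let $\tilde S$ be $w/M$ times the total of their sums. Define $\tilde S'$ from an independent sample of cells of $J'$.

Given the field, $\tilde S-S$ is a sum of $M$ i.i.d. centred terms. The Marcinkiewicz–Zygmund inequality gives $\|\tilde S-S\|_q\le Cw/\sqrt M$. Hence

$$\mathbb P(|\tilde S-S|>y/3)\le C\lambda^{-q/2},$$

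and the same bound holds for $S'$.

Given the two samples, $\tilde S$ and $\tilde S'$ depend on at most $M$ cells each, so (5.1) applies. Averaging over the two independent samples gives

$$\mathbb P\big(|\tilde S|>\tfrac{2y}3,\ |\tilde S'|>\tfrac{2y}3\big)\le\mathbb P\big(|\tilde S|>\tfrac{2y}3\big)\,\mathbb P\big(|\tilde S'|>\tfrac{2y}3\big)+CM^\beta\delta^{\tau-\beta}w^{-\tau}.$$

Returning to $S$ and $S'$ on both sides, we obtain

$$\mathbb P(|S|>y,\ |S'|>y)\le\mathbb P\big(|S|>\tfrac y3\big)\,\mathbb P\big(|S'|>\tfrac y3\big)+C\lambda^{-q/2}+C\lambda^\beta\delta^{\tau-\beta}w^{2\beta-\tau}y^{-2\beta}.$$

We integrate the three terms against $py^{p-1}dy$. By (5.2), $\mathbb P(|S|>y/3)\le Cw/y^2$, so the first contributes at most $Cw\,\mathbb E|S'|^{p-2}\le CwF_r^{1-2/p}$. The second contributes a bounded amount for large $q$. The third contributes at most

$$C\lambda^{\beta+p/2}(1+\log\hat{\mathbf n})\,\delta^{\tau-\beta}w^{2\beta-\tau}\max\big(w^{p/2-\beta},\,w^{p-2\beta}\big).$$

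For small $\eta'$ this is at most $C\Delta_r$, which proves (5.4).

*Step 5: iteration.* For any constant $C'$, Young's inequality gives $C'wF_r^{1-2/p}\le F_r+Cw^{p/2}$. Thus (5.3) and (5.4) yield

$$F_{r+1}\le\Lambda L^NF_r+C(w_r^{p/2}+\Delta_r)\le L^{N(1+\eta)}F_r+C(w_r^{p/2}+\Delta_r).$$

Since $F_0\le C$, it follows that

$$F_R\le C\sum_{r=0}^R(w_R/w_r)^{1+\eta}\big(w_r^{p/2}+\Delta_r\big).$$

Because $1+\eta<p/2$, the terms $w_r^{p/2}$ contribute at most $Cm^{p/2}$. Because $R\le C(1+\log\hat{\mathbf n})$ and $1\le w_r\le Cm$, the terms $\Delta_r$ contribute at most

$$C\hat{\mathbf n}^{3\eta}\delta^{\tau-\gamma}\big(m+m^{p/2+b-\tau}\big).$$

As $\eta$ is arbitrarily small, (4.2) follows. $\square$

**Proof of Lemma 4.2.** Put $w=4(2\ell)^N\delta$, so that $m\le w\le Cm$ and $w\mu^2\ge1$.

*Step 1: a law on finitely many signs.* Let $F$ be a set with $|F|\le w$. We construct a law $Q_F$ on $\{\pm1\}^F$ with fair coordinates such that $Q_F\ge(\epsilon/2)P_\mu$. Its marginal $Q_{F,G}$ on any subset $G$ of $M$ points will satisfy

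$$\|Q_{F,G}-P_0\|_{TV}\le C\epsilon\,(M\mu^2)^b\,\mathbf 1\{M\ge2k+2\}.\tag{5.5}$$

Write $\sigma^U=\prod_{\mathbf i\in U}\sigma_{\mathbf i}$. For real $z$ define

$$H_z(\sigma)=\sum_{U\subset F,\ |U|\text{ even}}z^{|U|/2}\sigma^U=\frac12\prod_{\mathbf i\in F}(1+\sqrt z\,\sigma_{\mathbf i})+\frac12\prod_{\mathbf i\in F}(1-\sqrt z\,\sigma_{\mathbf i}).$$

The function $H_{\mu^2}$ is the density of $(P_\mu+P_{-\mu})/2$ with respect to $P_0$. For $-k/w\le z\le0$ the square root is imaginary, and so $|H_z|\le(1+|z|)^{w/2}\le e^{k/2}$.

Take the nodes $z_l=-l/w$ for $0\le l\le k$. Let $\lambda_l$ be their Lagrange coefficients at the point $\mu^2$. Then

$$\sum_l\lambda_lz_l^r=\mu^{2r}\quad(0\le r\le k),\qquad |\lambda_l|\le C(w\mu^2)^k.$$

Put $\tilde H=\sum_l\lambda_lH_{z_l}$. For small $c_1$ we have $\epsilon|\tilde H|\le1$. Hence

$$1+\epsilon(H_{\mu^2}-\tilde H)\ge\epsilon H_{\mu^2}\ge0 .$$

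The left side has mean $1$ under $P_0$, and we take it as the density of $Q_F$. Thus $Q_F\ge(\epsilon/2)P_\mu$.

The difference $H_{\mu^2}-\tilde H$ contains only even degrees that are at least $2k+2$. So the coordinates are fair, and (5.5) holds for $M<2k+2$.

The marginal on $G$ is given by the same formulas with $F$ replaced by $G$. Put $v=M\mu^2$, and let a superscript $>$ denote the part of degree above $2k$. Then $H_{\mu^2}-\tilde H=H_{\mu^2}^>-\tilde H^>$. Parseval's identity and $M\le w$ give

$$\|\tilde H^>\|_2^2\le C(w\mu^2)^{2k}\sum_{r>k}\frac{(kM/w)^{2r}}{(2r)!}\le Cv^{2k}(M/w)^2 .$$

Since $M/w\le\min(1,v)$, we obtain $\|\tilde H^>\|_2\le C\min(v^k,v^{k+1})$.

If $v\le1$, Parseval's identity also gives $\|H^>_{\mu^2}\|_2\le Cv^{k+1}$. If $v\ge1$, the function $H_{\mu^2}$ has $L_1$ norm $1$, and its part of degree at most $2k$ has $L_2$ norm at most $Cv^k$. Hence $\|H^>_{\mu^2}\|_1\le Cv^k$. Because $\min(v^k,v^{k+1})\le v^b$, this proves (5.5).

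*Step 2: the stationary field.* Mark each site independently with probability $\pi=(2\ell)^{-N}$. Call the cube $\mathbf z+[0,\ell)^N$ *active* if $\mathbf z$ is marked and no other marked site lies at distance less than $\ell$ from $\mathbf z$. Active cubes are disjoint.

In each active cube let $F$ be the set of sites with $X_{\mathbf i}\in A$. If $|F|\le w$, draw the signs on $F$ from $Q_F$, using an auxiliary variable attached to $\mathbf z$. All other signs are independent and fair. This gives (a).

For (b), condition on the marks. For an active cube $J$, the number $M_J$ of sites in $G\cap J$ with $X_{\mathbf i}\in A$ is binomial with mean $\omega=|G\cap J|\delta$. We claim that

$$\mathbb E\big[M_J^b\,\mathbf 1\{M_J\ge2k+2\}\big]\le C\omega^\gamma.$$

If $\omega\le1$, the left side is at most a constant times the factorial moment of order $2k+2$, hence at most $C\omega^{2k+2}$. If $\omega\ge1$, it is at most $C\omega^b$. The claim follows from $b\le\gamma\le2k+2$.

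Given $\mathbf X$ and the marks, different cubes are independent, so the bounds (5.5) add. Since $\gamma\le\beta$ and $\beta\ge1$, we have $\sum_J|G\cap J|^\gamma\le|G|^\beta$, where the sum is over the active cubes that meet $G$. This proves (b).

For (c), note that at least $(\ell/2)^N$ cubes of side $\ell$ contain $I_{\mathbf n}$. Each is active with probability at least $\pi(1-\pi)^{1/\pi}\ge\pi/4$, and these events are disjoint. Thus $I_{\mathbf n}$ lies in an active cube with probability at least $4^{-N-1}$, independently of $\mathbf X$.

All these cubes lie in one cube of side $2\ell$. Let $\Omega_0$ be the event that this larger cube has at most $w$ sites with $X_{\mathbf i}\in A$ and that $|F_0|\ge m/2$. The inequalities of Markov and Chebyshev give $\mathbb P(\Omega_0)\ge1-\frac14-\frac4m\ge\frac12$. On $\Omega_0$, Step 1 yields

$$\mathcal L(\sigma_{F_0}\mid\mathbf X)\ge4^{-N-1}(\epsilon/2)P_\mu.\qquad\square$$

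## References

[1] Blanchard, G., Carpentier, A. and Zadorozhnyi, O. (2023). Moment inequalities for sums of weakly dependent random fields. arXiv:2306.16403.

[2] Bradley, R. C. (2011). On possible mixing rates for some strong mixing conditions for N-tuplewise independent random fields. arXiv:1107.3854.

[3] Dedecker, J. (2001). Exponential inequalities and functional central limit theorems for random fields. ESAIM Probab. Statist. 5, 77–104.

[4] Doukhan, P. (1994). Mixing: Properties and Examples. Lecture Notes in Statistics 85. Springer, New York.

[5] Fazekas, I., Kukush, A. G. and Tómács, T. (2000). On the Rosenthal inequality for mixing fields. Ukrainian Math. J. 52(2).

[6] Gao, J., Lu, Z. and Tjøstheim, D. (2008). Moment inequalities for spatial processes. Statist. Probab. Lett. 78, 687–697.

[7] Gheriballah, A. and Rouane, R. (2014). Note on nonparametric M-estimation for spatial regression. Malaya J. Mat. 2(1), 35–42.

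[8] Neaderhouser, C. C. (1980). Convergence of block spins defined by a random field. J. Statist. Phys. 22, 673–684.

[9] Pass, B. and Spektor, S. (2018). On Khintchine type inequalities for k-wise independent Rademacher random variables. Statist. Probab. Lett. 132, 35–39. arXiv:1708.08775.

[10] Peled, R., Yadin, A. and Yehudayoff, A. (2011). The maximal probability that k-wise independent bits are all 1. Random Structures Algorithms 38, 502–525.

[11] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exposé V.

[12] Takahata, H. (1983). On the rates in the central limit theorem for weakly dependent random fields. Z. Wahrsch. Verw. Gebiete 64, 445–456.

[13] Tran, L. T. (1990). Kernel density estimation on random fields. J. Multivariate Anal. 34, 37–53.

[14] Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. Z. Wahrsch. Verw. Gebiete 52, 45–57.
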